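# The Exact Dimension Limit for Forecasting Volatility Matrices with a Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor models for realized volatility split the daily covariance matrix of $d$ assets into a constant part and a moving part of low rank. We determine how large $d$ can be when the constant part and the loadings are unrestricted. Suppose that $n$ returns are observed on each of $T$ days and that $d/(nT)\to c$. We find the limiting minimax accuracy for recovering the factor returns, for any fixed number of factors and any integrable, stationary, $\beta$-mixing factor volatility, including the conditional autoregressive Wishart process. There is a critical ratio $c^*$. Above it, no forecast of the moving part improves on zero in the worst case. Below it, the optimal accuracy can be approached without knowing the volatility dynamics, and persistent volatility can be forecast. When $n\to\infty$ the threshold has a closed form, which for one factor is $c^*=1-3/\text{kurtosis}$. When $n$ is fixed and volatility has finite variance, the accuracy jumps at $c^*$.

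**Keywords:** High dimension; Realized covariance matrices; Factor model; Phase transition; Minimax estimation. **JEL:** C38, C55, C58.

## 1 Introduction

Portfolio choice and risk management depend on forecasts of the covariance matrix of returns. Intraday prices allow this matrix to be measured day by day. A time series model can then be fitted to the measurements, for instance the conditional autoregressive Wishart (CAW) model of Golosnoy et al. (2012). With many assets a reduction is needed first. Tao et al. (2011) write the daily matrix as a constant matrix plus a moving part of rank $r$. Shen, Yao and Li (2015), the starting point of this paper, combine that decomposition with CAW dynamics.

The theory for this approach requires each day's matrix to be estimable from that day's data. Shen, Yao and Li (2015) and Zhou et al. (2022) assume that the loadings and the constant part are sparse. Kim, Song and Wang (2020) assume pervasive loadings and a sparse constant part. Yuan et al. (2026) also start from accurate daily estimates. Yet the decomposition needs no such structure, because variation over time identifies the moving part. This leaves a basic question open: how many assets can the model handle?

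In this article we answer the question exactly. The relevant quantity is $c=\lim d/(nT)$. We compute the best attainable accuracy as a function of $c$ and show that it vanishes beyond a threshold $c^*$. The same threshold decides whether forecasting is possible. For one factor and $n\to\infty$, the boundary is

$$d=\Big(1-\frac{3}{\text{kurtosis}}\Big)\,nT,$$

where the kurtosis is that of the returns on the factor-mimicking portfolio.

Separating moving from constant variance is also the aim of principal volatility components (Hu and Tsay, 2014) and stationary subspace analysis (von Bünau et al., 2009). For independent component analysis with i.i.d. data, Auddy and Yuan (2023) show that the optimal sample size is linear in $d$, up to constants. Li, Wang and Yao (2017) find a phase transition for a spectral estimator of factors in the mean. Reimann and Van den Broeck (1996) use the non-rigorous replica method to study one non-Gaussian direction in i.i.d. data with known background covariance. Rigorous variational formulas exist for linear, generalized linear and positively spiked models with independent signal coordinates (Reeves and Pfister, 2019; Barbier et al., 2019; Miolane, 2017). To our knowledge, no earlier result gives the exact limit for the present problem, where an unknown $d\times d$ covariance matrix accompanies a serially dependent signal.

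The proof borrows two ideas. The link between a planted subspace and a negatively spiked Wishart model appears in Bandeira, Kunisky and Wein (2020). The comparison argument for the free energy, with overlap concentration at contact points, follows Mourrat (2020, 2021); see also Barbier (2021). We add a least favourable prior for the covariance matrix, a passage to the singular spike, and an estimator that adapts to the unknown dynamics.

Section 2 describes the model and the estimator. Section 3 states the results and Section 4 concludes. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Model setup

Conditionally on the volatility process, the log prices of $d$ assets follow a Brownian motion whose covariance matrix on day $t$ is

$$\Sigma_x(t)=A\Sigma_f(t)A'+\Sigma_0. \tag{1}$$

Here $\Sigma_f(t)$ is a random positive semidefinite $r\times r$ matrix. The unknown parameter $(A,\Sigma_0)$ ranges over all pairs with $\Sigma_0\succ0$ and $A'\Sigma_0^{-1}A=I_r$. This normalization only fixes the units of $\Sigma_f$.

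We observe $n$ equally spaced returns on each of $T$ days. After multiplication by $\sqrt n$ they are conditionally independent, with $y_{tj}\sim N(0,\Sigma_x(t))$. Let $N=nT$, and let $Y$ be the $N\times d$ matrix with rows $y_{tj}'$.

### 2.2 Factor returns

Put $\Omega=I+E\Sigma_f(t)$ and

$$\Theta_t=\Omega^{-1/2}\{I+\Sigma_f(t)\}\Omega^{-1/2},\qquad v_{tj}=\Omega^{-1/2}A'\Sigma_0^{-1}y_{tj}.$$

The $v_{tj}$ are the standardized returns on the factor-mimicking portfolios. They are conditionally $N(0,\Theta_t)$, where $E\Theta_t=I$ and $\Theta_t\succeq\theta_0I$ for a constant $\theta_0>0$. Let $v$ be the $N\times r$ matrix with rows $v_{tj}'$.

Portfolios orthogonal to $A$ have constant variance and are independent of $v$. Hence

$$Y=[v,Z]\,B,\qquad \Sigma_x(t)=B'\,\mathrm{diag}(\Theta_t,I_{d-r})\,B, \tag{2}$$

where $B$ is invertible and $Z$ is a standard Gaussian $N\times(d-r)$ matrix, independent of $v$ and the volatility. Conversely, every invertible $B$ arises in this way. Take $A$ to be the first $r$ columns of $B'$ times $\Omega^{-1/2}$, and $\Sigma_0=B'\mathrm{diag}(\Omega^{-1},I)B$.

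Let $U=v(v'v)^{-1/2}$ and $\Pi=UU'$. An estimator is a possibly randomized orthogonal projector $\hat\Pi$ of rank $r$ on $\mathbb R^N$. Its accuracy $\mathrm{tr}(\hat\Pi\Pi)\in[0,r]$ is the sum of squared canonical correlations between the estimated and true factor returns. The minimax accuracy is

$$\mathcal R_N=\sup_{\hat\Pi}\ \inf_{A,\Sigma_0}E\,\mathrm{tr}(\hat\Pi\Pi).$$

### 2.3 The estimator

Let $\mathcal V$ be the column space of $Y$ and let $M=N-d$. Given $v$, the space $\mathcal V$ is uniform among the $d$-dimensional subspaces containing the columns of $v$. The estimator uses the data only through $\mathcal V$.

It also uses a working prior $\pi$ for $v$. Consider the laws under which blocks of $\ell$ consecutive matrices $\Theta_t$ are i.i.d., for some $\ell$, and take finitely many rational positive definite values with rational probabilities. There are countably many. Let $\pi$ mix the corresponding laws of $v$ with fixed positive weights.

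The tuning constants are $c'\in(c,1)$, $k\in\mathbb N$ and $\delta>0$.

1. Multiply a uniformly random orthonormal basis of $\mathcal V^\perp$ by the square root of an independent $\mathrm{Wishart}_M(N-r,I)$ matrix. Given $v$, the columns $g_1,\dots,g_M$ of the result are i.i.d. $N(0,I-\Pi)$.
2. Let $M'=\lfloor(1-c')N\rfloor$ and $\mathcal V^+=\{g_1,\dots,g_{M'}\}^\perp$. Draw $k$ batches of $\lceil e^{\delta N}\rceil$ independent samples from the $\pi$-posterior of $U$ given $\mathcal V^+$.
3. For each choice of one sample per batch, list a rank $r$ projector whose range contains the columns of their average.
4. Select the listed projector $P$ that minimizes $\sum_{i>M'}g_i'Pg_i$. Project its range onto $\mathcal V$, enlarge it within $\mathcal V$ to dimension $r$ if necessary, and let $\hat\Pi$ be the projector onto the result.

The range of $\hat\Pi$ lies in $\mathcal V$, so it is spanned by the returns on $r$ portfolios.

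## 3 Asymptotic theory

We write $|\cdot|$ for the Frobenius norm, $\|\cdot\|$ for the spectral norm, KL for relative entropy and MI for mutual information. The conditions are as follows.

**(A1)** The rank $r$ and the law of $\{\Sigma_f(t)\}$ are fixed. The process is strictly stationary and $\beta$-mixing, with $E|\Sigma_f(t)|<\infty$.

**(A2)** $T\to\infty$ and $d/(nT)\to c\in(0,1)$. Either $n$ is fixed or $n\to\infty$.

**(A3)** $E|\Sigma_f(t)|^2<\infty$.

**(A4)** $\mathrm{Cov}\{z'\Sigma_f(0)z,\ z'\Sigma_f(1)z\}>0$ for every $z\ne0$.

CAW processes satisfy (A1) under their usual spectral radius condition, since they are then geometrically ergodic with finite mean (Zhou et al., 2022, Theorem 2.1).

Let $W$ be an independent standard Gaussian $N\times r$ matrix. For $r\times r$ matrices $S\succeq0$, define

$$J(S)=\lim N^{-1}\mathrm{MI}(v;\,vS^{1/2}+W),\qquad \Phi_c(S)=\frac{1-c}{2}\log\det\Big(I+\frac S{1-c}\Big)-J(S).$$

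The Appendix shows that $J$ exists, is continuous, and satisfies

$$J(S)\ge\tfrac12E\log\det(I+S\Theta_0),\quad\text{with equality if }n\to\infty. \tag{3}$$

Since $\Theta_0\succeq\theta_0I$, we have $\Phi_c(S)\to-\infty$ as $|S|\to\infty$. We may therefore define

$$a(c)=\max\Big\{\mathrm{tr}\big[S\{(1-c)I+S\}^{-1}\big]:\ S\text{ maximizes }\Phi_c\Big\},\qquad c^*=\sup\{c:\max\Phi_c>0\},$$

with $\sup\emptyset=0$. Now $\Phi_c(0)=0$, and $\Phi_c(S)$ is strictly decreasing in $c$ for $S\ne0$. Thus $a(c)>0$ for $c<c^*$ and $a(c)=0$ for $c>c^*$.

**Theorem 1.** *Assume (A1) and (A2). Then $\limsup\mathcal R_N\le a(c)$. For every $c'\in(c,1)$ and $\varepsilon>0$ there are $k$ and $\delta$, not depending on the law of $\Sigma_f$, such that the estimator of Section 2.3 satisfies*

$$\liminf\ \inf_{A,\Sigma_0}E\,\mathrm{tr}(\hat\Pi\Pi)\ge a(c')-\varepsilon .$$

*Consequently $a$ is nonincreasing, and $\mathcal R_N\to a(c)$ at every continuity point of $a$.*

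The threshold is governed by

$$\lambda=\sup\{E\,\mathrm{tr}(K\Theta_0K\Theta_0):\ K=K',\ |K|=1\}\in[1,\infty].$$

**Theorem 2.** *Assume (A1) and (A2).*

*(i) If $n\to\infty$, then $c^*=1-1/\lambda$.*

*(ii) If $n$ is fixed and $\Sigma_f$ is not constant, then $0<c^*\le1-1/\lambda$. Under (A3) the transition is discontinuous: $\inf_{c<c^*}a(c)>0$.*

For forecasting, let $\bar\Sigma=E\Sigma_x(t)$. A dynamic forecast differs from a static one by predicting the deviation $D=\Sigma_x(T+1)-\bar\Sigma$. We use a risk that is unchanged when the assets are repackaged into portfolios:

$$\mathcal E_N=\inf_{\hat D}\ \sup_{A,\Sigma_0}E\big|\bar\Sigma^{-1/2}(\hat D-D)\bar\Sigma^{-1/2}\big|^2 .$$

The forecast $\hat D=0$ has risk $\mathcal E_0=E|\Theta_0-I|^2$.

**Theorem 3.** *Assume (A1)–(A3).*

*(i) If $c>c^*$, then $\mathcal E_N\to\mathcal E_0$.*

*(ii) If $c<c^*$ and (A4) holds, then $\limsup\mathcal E_N<\mathcal E_0$.*

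**Remark 1.** For $r=1$, $\lambda=E\Theta_0^2$ is one third of the kurtosis of $v_{tj}$. When $n\to\infty$,

$$c^*=1-\frac3{\text{kurtosis}}=\frac{\mathrm{Var}\,\Sigma_f}{(1+E\Sigma_f)^2+\mathrm{Var}\,\Sigma_f}.$$

In this limit only the marginal law of volatility matters. For fixed $n$, its dynamics enter through $J$.

**Remark 2.** The impossibility statements cover all randomized procedures. They therefore remain true if independent noise with a parameter-free law is added, or if some prices are deleted.

## 4 Conclusions

Without restrictions on its constant part, the volatility factor model can handle a number of assets proportional to the total number of returns. We have found the exact constant and the optimal accuracy below it. No single day's matrix needs to be estimable: even $n=1$ is allowed.

There are two limitations. The positive results assume synchronous, noise-free, conditionally Gaussian returns. Also, the estimator takes exponential time, so it is a benchmark rather than a practical method. The results of Auddy and Yuan (2023) suggest that polynomial-time methods need far more data, but we do not prove this.

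## Appendix: Proof of theorems

Write $\alpha=1-c$, and let $\gamma$ be the standard Gaussian law in any dimension. Constants $C$ do not depend on $N$. Besides Gaussian concentration and the usual bounds on extreme singular values of Gaussian matrices, we use three facts.

**(F1)** (Guo et al., 2005; Payaró and Palomar, 2009.) Suppose a bounded random vector $x$ is observed through $\sqrt u\,x+W$, with posterior covariance $\mathcal C_u$. The mutual information has first derivative $\frac12E\,\mathrm{tr}\,\mathcal C_u$ and second derivative $-\frac12E|\mathcal C_u|^2$ in $u$. The same holds conditionally on side information.

**(F2)** (Polyanskiy and Wu, 2016.) If $x,\tilde x\in\mathbb R^p$ satisfy $E|x|^2,E|\tilde x|^2\le Cp$, the differential entropies of $x+W$ and $\tilde x+W$ differ by at most $C'(pE|x-\tilde x|^2)^{1/2}$.

**(F3)** Let $\ell_\Delta$ be the density of $N(0,I+\Delta)$ with respect to $\gamma$. If $\|\Delta\|,\|\tilde\Delta\|<1$, Gaussian integration gives $\int\ell_\Delta\ell_{\tilde\Delta}\,d\gamma=\det(I-\Delta\tilde\Delta)^{-1/2}$.

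Six lemmas precede the proofs of the theorems.

**Lemma 1.** *Let $C_N=v'v/N$.*

*(i) $C_N\to I$ in $L^1$, $E\log\det C_N\to0$, and $E|\sqrt NU-v|^2=o(N)$.*

*(ii) The limit $J$ exists and satisfies (3). It is unchanged if $v$ is replaced by $\sqrt NU$.*

*(iii) $\mathrm{Var}\,h(U)\to0$, uniformly over 1-Lipschitz functions $h$.*

*(iv) $\mathrm{KL}(P_v\|\pi)=o(N)$.*

*Proof.* (i) We have $T^{-1}\sum\Theta_t\to I$ and $E\max_t\|\Theta_t\|=o(T)$. So the variance of $C_N$ given the volatility tends to zero in probability, and $C_N\to I$ in probability. Since $E\,\mathrm{tr}\,C_N=r$, the convergence holds in $L^1$. The last claim follows from $|\sqrt NU-v|^2=N|I-C_N^{1/2}|^2$.

The matrix $v$ is distributed as $\sqrt{\theta_0}\,W$ plus an independent matrix. The reciprocal of a diagonal entry of $(v'v)^{-1}$ is the squared distance from one column to the span of the others, so it stochastically dominates $\theta_0\chi^2_{N-r+1}$. Hence $E\,\mathrm{tr}\,C_N^{-1}$ is bounded and $\log\det C_N$ is uniformly integrable.

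(ii) Conditioning on the volatility gives the inequality in (3). For fixed $n$, the limit exists by subadditivity of entropy. For $n\to\infty$, let $\tilde\Theta_t$ be the conditional mean of $\Theta_t$ given its cell in a finite partition. Conditioning on the cells and using the Gaussian bound on entropy gives

$$\mathrm{MI}\le CT+\tfrac N2E\log\det(I+S\tilde\Theta_0).$$

Refining the partition proves equality. The last claim follows from (i) and (F2).

(iii) Extend $h$ to all $N\times r$ matrices with the same Lipschitz constant and the same bounded oscillation. By (i), it suffices to treat $h(v/\sqrt N)$. By the Poincaré inequality, its variance given the volatility is at most $\max_t\|\Theta_t\|/N$. Its conditional mean is 1-Lipschitz for the distance $(T^{-1}\sum_t|\Theta_t^{1/2}-\tilde\Theta_t^{1/2}|^2)^{1/2}$.

Split the days into blocks of length $\ell^2$ separated by gaps of length $\ell$. Berbee's (1979) coupling gives independent blocks, each differing from the original with probability at most the mixing coefficient at lag $\ell$. Replace by $I$ the matrices in the gaps and those of norm above $K$. Taking $K$ and then $\ell$ large makes the mean squared distance to the original process arbitrarily small.

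For the new process, changing a fraction $\varepsilon$ of the blocks changes the conditional mean by at most $C\sqrt{K\varepsilon}$. By the bounded differences inequality, with probability tending to one such a change reaches any given set of probability at least $1/2$. Apply this to the sets where the conditional mean is at least, and at most, its median.

(iv) It suffices to find a component of $\pi$ with arbitrarily small relative entropy per observation. Round $\Theta_t$ to $\tilde\Theta_t$, taking finitely many rational values and equal to $I$ when $\Theta_t$ is large. Then $e=E\,\mathrm{KL}\{N(0,\Theta_0)\|N(0,\tilde\Theta_0)\}$ can be made arbitrarily small.

If $n\to\infty$, the i.i.d. uniform law on these values has relative entropy at most $CT+Ne$. If $n$ is fixed, let $\mathsf h_T$ be the entropy of $T$ days of $v$, so that $\mathsf h_T/T$ has a finite limit $\mathsf h$. Take i.i.d. blocks distributed as $(\tilde\Theta_1,\dots,\tilde\Theta_\ell)$. The limiting relative entropy per day is at most $\mathsf h_\ell/\ell-\mathsf h+ne$. Rounding the probabilities adds an arbitrarily small amount. ∎

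The next lemma gives a prior under which the data say almost nothing about $v$ beyond $\mathcal V$.

**Lemma 2.** *There is a prior on $B$ under which $\mathrm{MI}(v;Y\mid\mathcal V)=o(N)$.*

*Proof.* Let $K$ be the upper left $(d-r)\times d$ corner of a Haar orthogonal matrix of order $N-r$. Let $\Gamma$ be an independent standard Gaussian $r\times d$ matrix. The matrix

$$B=\begin{pmatrix}N^{-1/2}\Gamma(I-K'K)^{1/2}\\ K\end{pmatrix}$$

is almost surely invertible. Condition on $v$, and put $Z_1=U'Z$ and $Z_2=(I-\Pi)Z$. These are independent, and

$$Y=U\big\{C_N^{1/2}\Gamma(I-K'K)^{1/2}+Z_1K\big\}+Z_2K .$$

Write $Z_2=U_\perp\Xi^{1/2}$, where $U_\perp$ is an orthonormal frame and $\Xi\sim\mathrm{Wishart}_{d-r}(N-r,I)$ is independent of it. By the polar decomposition of a Gaussian matrix, $\Xi^{1/2}K$ is standard Gaussian.

If $C_N$ is replaced by $I$, the matrix in braces is standard Gaussian given $(K,Z_2)$. The columns of $Y$ are then i.i.d. standard Gaussian vectors in $\mathcal V$, a law that does not involve $v$. The replacement leaves $\mathcal V$ unchanged. By data processing,

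$$\mathrm{MI}(v;Y\mid\mathcal V)\le d\,E\,\mathrm{KL}\{N(0,C_N)\|\gamma\}=\tfrac d2E\{\mathrm{tr}\,C_N-r-\log\det C_N\}.$$

This is $o(N)$ by Lemma 1(i). ∎

**A regularized experiment.** Fix $\omega\in(0,1)$; constants may now depend on $\omega$. Given $U$, we observe a matrix $G$ with $m\le N$ independent $N(0,I-\omega\Pi)$ columns. We also observe $\eta=\sqrt N\,UP+W$, where $P$ is an $r\times r$ matrix. Let $\mu$ be the law of $U$. The log-likelihood ratio against $\gamma$, divided by $N$, is

$$f(P)=\frac1N\log\int\exp\Big\{-\frac{\omega|u'G|^2}{2(1-\omega)}+\sqrt N\langle uP,\eta\rangle-\frac N2|P|^2\Big\}\mu(du)-\frac{mr}{2N}\log(1-\omega).$$

Its mean depends on $P$ only through $S=PP'$, and we denote it by $F(m,S)$.

Let $\bar U$ be the posterior mean of $U$, and $\mathcal C$ the posterior covariance of $\mathrm{vec}\,U$. Put $Q=\bar U'\bar U$ and $\bar Q=EQ$. Differentiating, including the dependence of $\eta$ on $P$, gives

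$$\nabla f(P)=QP+\{\bar U'(U-\bar U)+(U-\bar U)'\bar U\}P+\zeta,\qquad \zeta=N^{-1/2}\bar U'W-(I-Q)P. \tag{A.1}$$

The derivative $\partial\bar U_{ia}/\partial W_{jb}$ is $\sqrt N$ times the posterior covariance of $U_{ia}$ and $(UP)_{jb}$. Since $U'U=I$, the $(a,b)$ entry of $\sqrt N\zeta$ equals $x'w-\mathrm{div}_w\,x$, where $x$ is column $a$ of $\bar U$ and $w$ is column $b$ of $W$. By Gaussian integration by parts, this has mean zero and variance at most $E|x|^2+E|\nabla_wx|^2$. Therefore

$$E\zeta=0,\qquad E|\zeta|^2\le C\big(N^{-1}+\|P\|^2E|\mathcal C|^2\big). \tag{A.2}$$

Taking expectations in (A.1) gives, for $S\succ0$,

$$\nabla_SF(m,S)=\bar Q/2,\qquad 0\preceq\bar Q\preceq I. \tag{A.3}$$

In particular $F$ is uniformly Lipschitz in $S$. By Lemma 1(ii), $F(0,S)$ converges locally uniformly to $\psi(S)=\frac12\mathrm{tr}\,S-J(S)$, and $J$ is continuous.

For $Q\prec I$ and $X\succ-I$, define the convex functions

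$$H(Q)=-\tfrac12\{\mathrm{tr}\,Q+\log\det(I-Q)\},\qquad L(X)=\tfrac12\{\mathrm{tr}\,X-\log\det(I+X)\}.$$

The function $H$ is increasing on positive semidefinite matrices, and

$$H(Q)+L(X)\ge\tfrac12\mathrm{tr}(QX),\quad\text{with equality at }Q=X(I+X)^{-1}=2\nabla L(X). \tag{A.4}$$

Finally, let $\varrho=E|U_1'U_2-\bar Q|$, where $U_1$ and $U_2$ are independent draws from the posterior.

**Lemma 3.** *The increment $\iota_m=N\{F(m+1,S)-F(m,S)\}$ is nondecreasing in $m$. With $\bar Q$ and $\varrho$ evaluated at $(m,S)$,*

$$H(\omega\bar Q)\le\iota_m\le H(\omega\bar Q)+C\varrho^{1/4}.$$

*Proof.* By the chain rule, $\iota_m$ is the expected relative entropy, against $\gamma$, of the predictive law of a new column. Exchangeability and convexity of KL give monotonicity.

The predictive law is centred, with covariance at most $I-\omega\bar U\bar U'$. Gaussian laws maximize entropy for a given covariance, so its relative entropy is at least $H(\omega\bar U\bar U')=H(\omega Q)$. Jensen's inequality gives the lower bound.

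For the upper bound, let $p$ be the predictive density with respect to $\gamma$, and let $\bar p=\ell_{-\omega\bar U\bar U'}$. The function $\chi(R)=\det(I-\omega^2RR')^{-1/2}$ is bounded and Lipschitz on $\{\|R\|\le1\}$. By (F3), $p$ and $\bar p$ are bounded in $L^2(\gamma)$. Their squared distance is the posterior mean of

$$\chi(U_1'U_2)-2\chi(U_1'\bar U)+\chi(Q).$$

By Jensen's inequality, each argument is within $\varrho$ of $\bar Q$ in $L^1$. So the expected squared distance is at most $C\varrho$. Now use

$$|x\log x-y\log y|\le C\{|x-y|^{1/2}+|x-y|(x+y)\},\qquad x,y\ge0,$$

together with $\int\bar p\log\bar p\,d\gamma=H(\omega Q)$ and $E|Q-\bar Q|\le\varrho$. ∎

**Lemma 4.** *Let $(m,S)$ vary with $N$, with $S$ in a compact set of positive definite matrices. Suppose that*

$$F(m,S+\Delta)\le F(m,S)+\tfrac12\mathrm{tr}(\bar Q\Delta)+C|\Delta|^2$$

*for all symmetric $\Delta$ with $|\Delta|\le1/C$. Then $\varrho\to0$.*

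*Proof.* Passing from $S$ to $S+uI$ amounts to observing $\sqrt{Nu}\,U$ in fresh Gaussian noise. By (F1), the second derivative of $F$ in this direction is $\frac N2E|\mathcal C|^2$. The hypothesis therefore gives $E|\mathcal C|^2\le C/N$.

It follows that $U_1'U_2-Q$ and $\bar U'(U-\bar U)$ tend to zero in $L^2$. By (A.1) and (A.2), so does $\nabla f(P)-QP$ at $P=S^{1/2}$. Since $P^{-1}$ is bounded, it remains to show that $\nabla f(P)$ concentrates.

We first treat $f$ itself. Write $G=(I-\omega\Pi)^{1/2}\Gamma$ with $\Gamma$ standard Gaussian. The gradient of $f$ in $(\Gamma,W)$ has norm at most $C(\|\Gamma\|+\sqrt N)/N$, so $\mathrm{Var}(f\mid U)\le C/N$. As a function of $U$, $f$ has Lipschitz constant at most $C(1+\|\Gamma\|^2/N)$, so $E(f\mid U)$ is $C$-Lipschitz. Lemma 1(iii) now gives $E|f-Ef|\to0$, uniformly for bounded $P$.

Next, $f(P)+C|P|^2$ is convex, because the exponent defining $f$ has Hessian $O(N)$ in $P$. For a unit direction $e$ and small $h>0$, convexity and the hypothesis give

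$$\partial_ef(P)-\partial_eEf(P)\le Ch+h^{-1}\{|f-Ef|(P+he)+|f-Ef|(P)\}.$$

Apply this to $e$ and $-e$ and take expectations. Then let $N\to\infty$ and $h\to0$. ∎

For $0\le s<\alpha\omega$ and $\omega\le1$, put

$$\phi_\omega(s)=\max_{S\succeq0}\Big\{\psi(S)-\alpha L\Big(\frac{S-sI}{\alpha\omega}\Big)\Big\}.$$

**Lemma 5.** *For $\omega<1$, $F(M,sI)\to\phi_\omega(s)$.*

*Proof. Lower bound.* Fix $S\succeq0$ and let $X=N(S-sI)/(M\omega)$. Lemma 3, (A.3) and (A.4) give

$$N\{F(m+1,\cdot)-F(m,\cdot)\}\ge\omega\langle\nabla F(m,\cdot),X\rangle-L(X).$$

Average $F(m,\cdot+\Delta)$ against a smooth density compactly supported on $\{\Delta\succ0,\ |\Delta|<\varepsilon\}$. The result $\tilde F$ satisfies the same inequality, lies within $C\varepsilon$ of $F$, and has Hessian bounded by $C_\varepsilon$. Along $S_m=S+(m/M)(sI-S)$, Taylor's formula gives

$$\tilde F(m+1,S_{m+1})\ge\tilde F(m,S_m)-L(X)/N-C_\varepsilon/N^2 .$$

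Sum over $m<M$, and then let $N\to\infty$ and $\varepsilon\to0$.

*Upper bound.* Fix $\varepsilon\in(0,1)$ and let $\tau_m=\varepsilon+(M-m)/N$. Over $0\le m\le M$ and $R\succ0$, maximize

$$\Lambda(m,R)=F(m,sI+R)-\tau_mL\Big(\frac R{\omega\tau_m}\Big)+\varepsilon\log\det R-\frac{\varepsilon m}N .$$

A maximizer $(m,R)$ exists by (A.3), since $\omega<1$. Put $X=R/(\omega\tau_m)$ and $Q^*=X(I+X)^{-1}$. The first-order condition is

$$\omega\bar Q=Q^*-2\varepsilon\omega R^{-1}.$$

Since $0\preceq\bar Q\preceq I$, this forces $2\varepsilon\omega I\preceq R\preceq CI$, with $C$ independent of $\varepsilon$. Maximality then gives the hypothesis of Lemma 4 at $(m,sI+R)$. By Lemmas 3 and 4,

$$\iota_m\le H(\omega\bar Q)+o(1)\le H(Q^*)+o(1).$$

By (A.4), the derivative of $\tau L(R/(\omega\tau))$ at $\tau_m$ is $-H(Q^*)$. If $m\ge1$, the inequality $\Lambda(m,R)\ge\Lambda(m-1,R)$ thus gives

$$\iota_{m-1}\ge H(Q^*)+\varepsilon-o(1).$$

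This contradicts $\iota_{m-1}\le\iota_m$. Hence $m=0$ for large $N$, and

$$F(M,sI)-C\varepsilon+r\varepsilon\log\varepsilon\le\Lambda(M,\varepsilon I)\le\sup_{0\prec R\preceq CI}\Lambda(0,R).$$

Let $N\to\infty$ and then $\varepsilon\to0$. ∎

We now return to $\mathcal V$. Let $\eta_s=\sqrt{Ns}\,U+W$, and let $\sigma$ be the uniform law on $d$-dimensional subspaces.

**Lemma 6.** *For $0\le s<\alpha$, $F_N(s):=N^{-1}\mathrm{KL}(P_{\mathcal V,\eta_s}\|\sigma\otimes\gamma)\to\phi_1(s)$. Moreover, $\phi_1'(0+)=a(c)/2$.*

*Proof.* Let $G=(g_1,\dots,g_M)$ be built from $\mathcal V$ as in Step 1. Put $G_\omega=\sqrt\omega\,G+\sqrt{1-\omega}\,\Gamma$, where $\Gamma$ is an independent standard Gaussian matrix. Then $(G_\omega,\eta_s)$ is the regularized experiment at $(M,sI)$.

The relative entropy of $(G,\eta_s)$ against $\gamma$ is $NF_N(s)$ plus that of $\mathrm{Wishart}_M(N-r,I)$ against $\mathrm{Wishart}_M(N,I)$. The latter is $O(1)$ by Bartlett's decomposition. The random map $G\mapsto G_\omega$ preserves $\gamma$, so

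$$F(M,sI)\le F_N(s)+o(1).$$

For the reverse inequality, let $p$ be the density of $v$. Let $q(u,\eta)$ be the density of $\eta_s$ given $v=u$, with respect to $\gamma$. By the linear Blaschke–Petkantschin formula, $(\mathcal V,\eta_s)$ has density

$$\mathcal L(\mathcal V,\eta)=\text{const}\int_{\mathcal V^r}p(u)\,q(u,\eta)\det(u'u)^{M/2}\,du$$

with respect to $\sigma\otimes\gamma$. The normalized integrand is the posterior density of $v$.

Since $p$ mixes centred Gaussian densities with covariance at least $\theta_0I$, we have $|\nabla\log p(u)|\le|u|/\theta_0$. For an orthogonal matrix $O$, a change of variables and Jensen's inequality give

$$\log\mathcal L(O\mathcal V,\eta_s)\ge\log\mathcal L(\mathcal V,\eta_s)-\|O-I\|\,E\big\{|v|^2/\theta_0+\sqrt{Nsr}\,|\eta_s|\ \big|\ \mathcal V,\eta_s\big\}.$$

Let $O$ rotate $\mathcal V$, through their principal angles, onto the orthogonal complement of the columns of $G_\omega$. For $\omega\ge1/2$,

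$$\|O-I\|\le C\sqrt{1-\omega}\,\|\Gamma\|/\sigma_{\min}(G).$$

Because $M/N\to\alpha<1$, this is at most $C\sqrt{1-\omega}$ with probability tending to one, where $C$ does not depend on $\omega$. The variables $|v|^2/N$ and $|\eta_s|/\sqrt N$ are uniformly integrable. Since $\mathcal L$ is a probability density, data processing and Gibbs' inequality give

$$F(M,sI)\ge N^{-1}E\log\mathcal L(O\mathcal V,\eta_s)\ge F_N(s)-C\sqrt{1-\omega}-o(1).$$

As $\omega\uparrow1$, $\phi_\omega(s)\uparrow\phi_1(s)$, because $L$ is convex with minimum at zero. Lemma 5 proves the first claim.

Finally,

$$\phi_1(s)=\max_{S\succeq0}\Big\{\frac{rs}2+\frac\alpha2\log\det\Big(I+\frac{S-sI}\alpha\Big)-J(S)\Big\}.$$

At $s=0$ the objective is $\Phi_c(S)$, and its derivative in $s$ is $\frac12\mathrm{tr}\{S(\alpha I+S)^{-1}\}$. For small $s$ the maximizers stay in a compact set. The envelope theorem gives $\phi_1'(0+)=a(c)/2$. ∎

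**Proof of Theorem 1.** *Upper bound.* Use the prior of Lemma 2, and let $b_N(s)=N^{-1}E\,\mathrm{KL}(P_{\eta_s\mid Y}\|\gamma)$. By the chain rule and Lemmas 2 and 6,

$$b_N(s)=F_N(s)-F_N(0)+N^{-1}\mathrm{MI}(\eta_s;Y\mid\mathcal V)\to\phi_1(s)-\phi_1(0).$$

Let $\bar U$ and $\mathcal C$ now refer to the posterior given $(Y,\eta_s)$. By (F1),

$$b_N'(s)=\tfrac12E|\bar U|^2\in[0,r/2],\qquad b_N''(s)=\tfrac N2E|\mathcal C|^2 .$$

So there is $s_N\le N^{-1/2}$ at which $E|\mathcal C|^2\le rN^{-1/2}$. Conditioning on $(Y,\eta_{s_N})$, every estimator satisfies

$$E\,\mathrm{tr}(\hat\Pi\Pi)=E|\hat\Pi U|^2\le E|\bar U|^2+r^2E\|\mathcal C\|\le\frac{2b_N(s)}{s-s_N}+o(1)$$

for fixed $s\in(0,\alpha)$, by convexity of $b_N$. Let $N\to\infty$ and then $s\to0$. The limiting Bayes accuracy is at most $a(c)$, and hence so is $\limsup\mathcal R_N$.

*Lower bound.* The estimator depends only on $\mathcal V$, so its accuracy does not depend on $(A,\Sigma_0)$. The projection in Step 4 cannot reduce accuracy, since the columns of $U$ lie in $\mathcal V$.

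Given $v$, the vectors $g_i$ with $i>M'$ are independent of the list, and $E(g_i'Pg_i\mid v)=r-\mathrm{tr}(P\Pi)$ for fixed $P$. By Bernstein's inequality, their average deviates from this by more than $\varepsilon/4$ with probability at most $2e^{-\kappa N}$. Here $\kappa>0$ depends only on $r$, $\varepsilon$ and $c'-c$. Take $k\ge2r/\varepsilon$ and $\delta=\kappa/(2k)$. By a union bound, with probability tending to one Step 4 selects a projector whose accuracy is within $\varepsilon/2$ of the best in the list.

It remains to find a good projector in the list. For the analysis only, introduce $\eta_s$ with small $s>0$. Let $\mathsf r$ be the density of the true posterior of $v$ given $(\mathcal V^+,\eta_s)$, relative to the $\pi$-posterior given $\mathcal V^+$. By Lemma 1(iv),

$$E\log\mathsf r(v)\le\mathrm{MI}(v;\eta_s\mid\mathcal V^+)+\mathrm{KL}(P_v\|\pi)\le Nrs/2+o(N).$$

The negative part of $\log\mathsf r(v)$ has mean at most one. Hence $P\{\mathsf r(v)>e^{\delta N/2}\}\le rs/\delta+o(1)$.

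View each sample as a draw of $v$ followed by normalization. Accept it with probability $e^{-\delta N/2}\,\mathsf r\,1\{\mathsf r\le e^{\delta N/2}\}$, and take the first accepted sample in each batch. This is rejection sampling from the true posterior restricted to $\{\mathsf r\le e^{\delta N/2}\}$. Outside an event of probability at most $2krs/\delta+o(1)$, the selected samples can therefore be coupled with $k$ independent draws from the true posterior.

Let $\tilde U$ be the average of these draws, and $\bar U=E(U\mid\mathcal V^+,\eta_s)$. If the range of $P$ contains the columns of $\tilde U$, then $\mathrm{tr}(P\Pi)\ge r-|U-\tilde U|^2$. Moreover,

$$r-E|U-\tilde U|^2\ge E|\bar U|^2-r/k.$$

Lemma 6 at ratio $c'$, (F1) and convexity give $\liminf E|\bar U|^2\ge a(c')$. The limiting accuracy is thus at least $a(c')-\varepsilon-2kr^2s/\delta$. The estimator does not involve $s$, so we may let $s\to0$. ∎

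**Proof of Theorem 2.** We first show that $c^*\le1-1/\lambda$ in both cases. Assume $\lambda<\infty$. For $S\succ0$ and $u\ge0$, let $K=(S^{-1}+u\lambda I)^{-1}$. The inequality $X^{-1}\succeq2K-KXK$, valid for $X\succ0$, gives

$$E\,\mathrm{tr}\{(S^{-1}+u\Theta_0)^{-1}\Theta_0\}\ge2\,\mathrm{tr}\,K-\mathrm{tr}(KS^{-1}K)-u\lambda\,\mathrm{tr}\,K^2=\mathrm{tr}\,K .$$

Integrating over $u\in[0,1]$ gives

$$E\log\det(I+S\Theta_0)\ge\lambda^{-1}\log\det(I+\lambda S).$$

By (3) and continuity, $\Phi_c\le0$ whenever $c\ge1-1/\lambda$.

(i) Let $c<1-1/\lambda$. Choose $K$ with $|K|=1$ and $E\,\mathrm{tr}(K\Theta_0K\Theta_0)>1/\alpha$. We may take $K\succeq0$, since replacing its eigenvalues by their absolute values cannot lower the trace. By (3), $\Phi_c(uK)=EL(uK^{1/2}\Theta_0K^{1/2})-\alpha L(uK/\alpha)$. Fatou's lemma gives

$$\liminf_{u\downarrow0}u^{-2}\Phi_c(uK)\ge\tfrac14\{E\,\mathrm{tr}(K\Theta_0K\Theta_0)-1/\alpha\}>0.$$

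Thus $c\le c^*$.

(ii) If $\Theta_0$ is not constant, $v_{tj}$ is non-Gaussian with identity covariance. Subadditivity of entropy gives $J(I)<\frac r2\log2$. Hence $\Phi_c(I)>0$ for small $c$, and $c^*>0$.

Now assume (A3), and let $\mathcal D(S)=\frac12\log\det(I+S)-J(S)$. As $S\to0$,

$$\Phi_c(S)=\mathcal D(S)-\frac{c\,|S|^2}{4(1-c)}+O(|S|^3). \tag{A.5}$$

We claim that $\mathcal D(S)=o(|S|^2)$. The quantity $\mathcal D(S)$ is the limiting relative entropy per row, against $\gamma$, of $(vS^{1/2}+W)(I+S)^{-1/2}$. These rows have conditional covariance $I+\Delta_t$, where

$$\Delta_t=\rho^{1/2}(\Theta_t-I)\rho^{1/2},\qquad\rho=S(I+S)^{-1}.$$

Let $\mathcal A=\{\max_{1\le t\le\ell}|\Theta_t|\le K\}$, and let $\mathcal P$ be generated by $\mathcal A$ and $\{\Theta_t:t\le0\}$. By the chain rule and convexity, $n\ell\,\mathcal D(S)$ is at most the expected relative entropy of days $1,\dots,\ell$ given $\mathcal P$.

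On $\mathcal A^c$, convexity bounds this by the conditional mean of $Cn\sum_t|\Delta_t|^2$. On $\mathcal A$, bound it by the $\chi^2$ divergence. By (F3), that divergence is $\frac n2\sum_t|E(\Delta_t\mid\mathcal P)|^2+O(|S|^4)$. Therefore

$$\limsup_{S\to0}\frac{\mathcal D(S)}{|S|^2}\le\frac C\ell\sum_{t=1}^\ell\Big\{E|E(\Theta_t-I\mid\mathcal P)|^2+E\big(|\Theta_t-I|^21_{\mathcal A^c}\big)\Big\}.$$

As $K\to\infty$, the summand tends to $E|E(\Theta_t-I\mid\Theta_u,\,u\le0)|^2$. By mixing, this tends to zero as $t\to\infty$. Letting $\ell\to\infty$ proves the claim.

By (A.5), there is $s_0>0$ such that $\Phi_{c^*/2}(S)<0$ for $0<|S|\le s_0$. For $c\in[c^*/2,c^*)$, every maximizer of $\Phi_c$ must then have $|S|>s_0$, so $a(c)\ge s_0/(1+s_0)$. Monotonicity of $a$ covers smaller $c$. ∎

**Proof of Theorem 3.** Let $\tilde Y=[v,Z]$. By (2), the loss equals

$$|(B')^{-1}\hat DB^{-1}-\mathrm{diag}(\Theta_{T+1}-I,0)|^2 .$$

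In coordinates adapted to $\Pi$, the matrix $\tilde Y$ is block triangular. Its diagonal blocks are $(v'v)^{1/2}$ and $Z_2$, and its off-diagonal block is $Z_1$. With probability tending to one, all its singular values therefore lie in $[\sqrt N/C,\ C\sqrt N]$.

(i) Use the prior of Lemma 2. Since $a(c)=0$, the proof of Theorem 1 shows that $E\|E(\Pi\mid Y)\|\to0$.

We may take $\hat D$ symmetric and write $\hat D=Y'\Psi Y$, where $\Psi$ is symmetric with range in $\mathcal V$. Then $(B')^{-1}\hat DB^{-1}=\tilde Y'\Psi\tilde Y$, whose upper left block is $v'\Psi v$. The loss is at least $(1-\vartheta^2)|\Theta_{T+1}-I|^2$, where

$$\vartheta=|v'\Psi v|/|\tilde Y'\Psi\tilde Y|\le1$$

and $0/0=0$. With probability tending to one, $\vartheta\le C|U'\Psi U|/|\Psi|$. Diagonalizing $\Psi$ and applying the Cauchy–Schwarz inequality gives

$$E(|U'\Psi U|\mid Y,\Psi)\le|\Psi|\,|E(\Pi\mid Y)|\le|\Psi|\{r\|E(\Pi\mid Y)\|\}^{1/2}.$$

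So $\vartheta\to0$ in probability. By (A3), the Bayes risk is at least $\mathcal E_0-o(1)$.

(ii) Apply the estimator to the first $T-\lceil\sqrt T\rceil$ days, with $c'\in(c,c^*)$ and $\varepsilon<a(c')$. The symbols $Y$, $N$ and $U$ now refer to those days. Let $u$ be a uniformly random unit vector in the range of $\hat\Pi$, and put $z=U'u$. By Theorem 1, $\liminf E|z|^2>0$.

Define a loading $\hat b=Y'u/\sqrt N$, and a portfolio $\hat w$ by $Y\hat w=\sqrt Nu$. For constants $\kappa,K>0$, take

$$\hat D=\kappa\,\xi\,\hat b\hat b',\qquad \xi=\min\Big\{n^{-1}\sum_j(\hat w'y_{Tj})^2-1,\ K\Big\}.$$

Let $b=(B')^{-1}\hat b=\tilde Y'u/\sqrt N$ and $w=B\hat w$. Denote their first $r$ coordinates by $b_1$ and $w_1$, and the remaining coordinates of $w$ by $w_2$. For every parameter value, the risk is

$$\mathcal E_0-2\kappa\,E\{\xi\,b_1'(\Theta_{T+1}-I)b_1\}+\kappa^2E(\xi^2|b|^4). \tag{A.6}$$

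The last expectation is bounded, by (A3).

We have $b_1=C_N^{1/2}z=z+o_p(1)$. The equation $\tilde Yw=\sqrt Nu$ splits into

$$Z_2w_2=\sqrt N(I-\Pi)u,\qquad (v'v)^{1/2}w_1+Z_1w_2=\sqrt Nz .$$

The vector $u$ depends only on $\mathcal V$ and external randomness, so $w_2$ is independent of $Z_1$. Also $|w|\le C$ with probability tending to one. Hence $w_1=z+o_p(1)$.

The variable in the middle term of (A.6) is uniformly integrable. By $\beta$-mixing, we may therefore treat days $T$ and $T+1$ as independent of the training days, at a cost of $o(1)$. We may also restrict to the event $|w|+|b|\le C$. Without truncation, the conditional mean of that variable given the training days is

$$\mathrm{Cov}(w_1'\Theta_Tw_1,\ b_1'\Theta_{T+1}b_1)\ge c_0|z|^4-o_p(1),$$

where $c_0>0$ by (A4) and compactness. By (A3) and the Cauchy–Schwarz inequality, the effect of truncation tends to zero uniformly as $K\to\infty$.

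For large $K$, the middle expectation in (A.6) thus has a positive lower limit. Choosing $\kappa$ small completes the proof. ∎
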